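# Testing Strong Stochastic Transitivity and the Role of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many guarantees in ranking, crowdsourcing and dueling bandits assume that the win probabilities among $d$ items are strongly stochastically transitive (SST). We determine, up to logarithmic factors, how many comparisons are needed to distinguish an SST matrix from one at normalized Frobenius distance $\epsilon$ from every SST matrix. With adaptively chosen pairs, the answer is $\epsilon^{-2}$, independently of $d$. This is the cost of estimating a single win probability. Our test runs in polynomial time and also estimates the distance to SST within a polylogarithmic factor. If the pairs must be chosen in advance, the answer is $\epsilon^{-2}\min\{\sqrt d,1/\epsilon\}$. If every pair is compared equally often, it is $d^2+\min\{\epsilon^{-4},d^2\epsilon^{-2}\}$. The adaptive test extends to the isotonic and bi-isotonic models of crowdsourcing.

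## 1 Introduction

Procedures that turn pairwise comparisons into a ranking usually presuppose that a meaningful ranking exists. A standard formalization is strong stochastic transitivity: the items can be ordered so that a better item does at least as well as a worse one against every opponent. The SST class contains the Bradley–Terry–Luce (BTL) and Thurstone models, and it can be estimated at nearly their rate (Shah et al., 2017). The assumption can nevertheless fail. One team may have a style that works only against certain opponents, and one language model may beat a rival on prompts where a third model does not. It is therefore natural to ask how much data it takes to check the assumption.

This is a testing problem with a large, nonconvex null hypothesis. Both the ordering and the monotone surface of win probabilities are unknown. Moreover, violations may occur only between items of nearly equal strength, which a random sample seldom contains. We show that an experimenter who chooses comparisons adaptively pays only logarithmic factors for these difficulties, whereas one who does not pays polynomial factors.

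**Contributions.** Table 1 summarizes our results.

- First, we give an adaptive test that uses $\widetilde O(\epsilon^{-2})$ comparisons in $O(\log(1/\epsilon))$ rounds. It also accepts matrices within $\epsilon/\mathrm{polylog}(1/\epsilon)$ of SST.
- Second, we show that the same test uses $\widetilde O(\epsilon^{-2}\min\{\sqrt d,1/\epsilon\}^{1/r})$ comparisons when limited to $r$ rounds. We prove a matching lower bound for $r=1$.
- Third, we determine the critical radius in the round-robin design up to logarithmic factors.
- Finally, we extend the adaptive test to two permutation-based models of crowdsourcing.

| Design | Comparisons, up to logarithmic factors | Upper bound | Lower bound |
|---|---|---|---|
| Adaptive | $\epsilon^{-2}$ | Cor. 2 | Thm. 3(a) |
| Non-adaptive | $\epsilon^{-2}\min\{\sqrt d,1/\epsilon\}$ | Thm. 1 | Thm. 3(b) |
| Round robin | $d^2+\min\{\epsilon^{-4},d^2\epsilon^{-2}\}$ | Thm. 4(a) | Thm. 4(b) |

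*Table 1. Sample complexity of testing SST on $d$ items at separation $\epsilon$.*

**Related literature.** Tests of transitivity have a long history in psychology, where the number of items is small and fixed (Iverson and Falmagne, 1985; Regenwetter et al., 2011). The closest work in machine learning is by Haddenhorst et al. (2021), who pose the problem of testing stochastic transitivity in dueling bandits. Their formulation has no separation from the null, and their lower bounds lead them to concentrate on weak stochastic transitivity. Toyoda (2026) gives a likelihood-ratio test for the weak form and lists SST and sparse designs as open directions.

Minimax results are available for parametric nulls. Makur and Singh (2024, 2025) treat the BTL and generalized Thurstone models, and Seshadri and Ugander (2019) prove lower bounds for the multinomial logit model. Rastogi et al. (2020) study two-sample testing with $k$ comparisons per pair and obtain the squared radius $1/(kd)$. Theorem 4 uses a one-sample form of their unbiased quadratic statistic, and their construction for $k=1$. To our knowledge, the minimax sample complexity of testing SST was not known for any of the three designs.

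Property testing gives dimension-free results for noiseless queries. Alon et al. (2007) obtain $\mathrm{poly}(1/\epsilon)$ tests for binary matrices with forbidden submatrices. Berman et al. (2014) test monotonicity in $L_p$ under a known order. Goldreich and Ron (2011) show polynomial gaps between adaptive and non-adaptive tests of dense graphs, and our non-adaptive lower bound uses a collision count similar to theirs.

We also borrow several techniques:

- random pivoting in tournaments (Ailon et al., 2008);
- clustering with exponential radii (Bartal, 1996);
- the second-moment method for percolation (Lyons, 1992);
- multilevel Monte Carlo (Giles, 2008), and the related multiscale comparison of two rows by Saad et al. (2023);
- moment matching for shape-constrained nulls (Juditsky and Nemirovski, 2002) and for mixtures (Wu and Yang, 2020).

**Organization.** Section 2 formulates the problem. Section 3 presents the test and the converse results, and Section 4 treats crowdsourcing models. Section 5 contains the proofs, and Section 6 lists open problems.

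## 2 Background and problem formulation

### 2.1 Problem statement

A *comparison matrix* is a matrix $M\in[0,1]^{d\times d}$ with $M_{ij}+M_{ji}=1$. In each comparison of $i$ with $j$, item $i$ wins with probability $M_{ij}$, independently of the past. A comparison of an item with itself is simulated by a fair coin.

We write $M_i$ for row $i$, and we normalize both norms:
$$\|f\|^2=\frac1d\sum_j f_j^2,\qquad \|M\|^2=\frac1d\sum_i\|M_i\|^2 .$$
A family of vectors is a *chain* if every two of them are comparable entrywise. A comparison matrix is SST if its rows form a chain. Let $\operatorname{dist}(M)$ be the minimum of $\|M-A\|$ over SST matrices $A$.

**Hypothesis test.** Given $\epsilon\in(0,1/2]$, we test
$$H_0:\operatorname{dist}(M)=0\qquad\text{against}\qquad H_1:\operatorname{dist}(M)\ge\epsilon .$$
A test is *valid* if it is correct with probability at least $2/3$ for every $M$ in either hypothesis.

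### 2.2 A range of designs

An *adaptive* test chooses each pair after seeing all earlier outcomes. An *$r$-round* test requests its comparisons in $r$ batches, each depending on the earlier batches. A one-round test is *non-adaptive*. These tests may randomize and may repeat pairs. In the *round-robin* design, each of the $\binom d2$ pairs is compared $k$ times.

### 2.3 Crossings

For vectors $f,g$, define the *excess* and the *crossing*
$$\alpha(f,g)=\|(f-g)_+\|,\qquad \kappa(f,g)=\min\{\alpha(f,g),\alpha(g,f)\}.$$
Then $\|f-g\|^2=\alpha(f,g)^2+\alpha(g,f)^2$, and $\kappa(f,g)=0$ exactly when $f$ and $g$ are comparable. The crossing is 1-Lipschitz in each argument. Hence, if the rows of $A$ form a chain,
$$\kappa(M_i,M_j)\le\|M_i-A_i\|+\|M_j-A_j\|. \tag{1}$$

Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences. A *dyadic* number is an integer power of two. We set $L=\lceil C_0\log(1/\epsilon)\rceil$ for a sufficiently large universal constant $C_0$.

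## 3 Main results

### 3.1 Test and guarantees

Our test uses a one-round subroutine that we call a *probe*. Given a list of items and an accuracy $\delta$, a probe spends $O(L^4/\delta^2)$ comparisons per item. For every ordered pair in the list, it returns an estimate $\hat\alpha(i,j)$ of $\alpha(M_i,M_j)$ that is accurate to $\delta$ with high probability. It is constructed in Lemma 8.

> **Algorithm 1: Testing SST in $r$ rounds.**
>
> Consider every dyadic triple $(\theta,w,K)$ with $\epsilon/L^2\le\theta\le w\le1$ and $1\le K\le\min\{d,w^{-2}\}$. For each triple, perform $L^{10}$ independent runs of the following steps. All runs proceed in parallel.
>
> **(1)** Set $x=K^{1/(2r)}$ and $n=L^5K\theta^2/(x\epsilon^2)$. Form a pool of $\mathrm{Poisson}(n)$ independent uniform items. Repeated items count as distinct members.
>
> **(2)** For $t=1,\dots,r-1$:
>
> - Probe the pool at accuracy $\delta_t=wx^{r-t}$. Set $\hat D(i,j)=(\hat\alpha(i,j)^2+\hat\alpha(j,i)^2)^{1/2}$ and $\hat D(i,i)=0$.
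> - While unclustered members remain, take the first one, $z$, and draw a standard exponential variable $\xi$. Form a cluster from all unclustered $i$ with $\hat D(z,i)\le L^3\delta_t\min\{\xi,L\}$.
> - Keep each cluster in the pool independently with probability $x^{-2}$.
>
> **(3)** Probe the pool at accuracy $\theta/3$. Raise an alarm if some pair has $\min\{\hat\alpha(i,j),\hat\alpha(j,i)\}\ge2\theta/3$.
>
> **Output.** Reject if some run raises an alarm, and accept otherwise. If a round would exceed the budget in Theorem 1, stop and accept.

**Theorem 1.** *Let $d\ge2$, $1\le r\le L$ and $\Lambda=\min\{\sqrt d,1/\epsilon\}^{1/r}$. Algorithm 1 uses $r$ rounds, at most $CL^{25}\Lambda/\epsilon^2$ comparisons, and $\mathrm{poly}(1/\epsilon)$ arithmetic operations. Moreover:*

*(a) If $\operatorname{dist}(M)\le\epsilon/(L^{11}\sqrt\Lambda)$, it accepts with probability at least $0.9$.*

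*(b) If $\operatorname{dist}(M)\ge\epsilon$, it rejects with probability at least $0.9$.*

We have not optimized the powers of $L$. Taking $r=\lceil\log_2(1/\epsilon)\rceil$ makes $\Lambda\le2$, which gives the following consequence.

**Corollary 2.** *There is a valid adaptive test with $O(L^{25}/\epsilon^2)$ comparisons. Furthermore, with $O(L^{26}/\epsilon^2)$ comparisons one can compute a number $\hat\Delta$ such that, with probability at least $2/3$,*
$$\frac{\hat\Delta}{2L^{11}}\le\operatorname{dist}(M)\le2\max\{\hat\Delta,\epsilon\}.$$

**Proof sketch for Theorem 1.** We show that a matrix far from SST has $K$ groups of items, for some $K$, each containing many pairs of nearby rows with crossing at least $\theta$. A pool of about $K\theta^2/\epsilon^2$ items contains about $K$ such pairs. Probing all of it at accuracy $\theta$ would cost $K/\epsilon^2$, so the pool must be thinned.

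Independent thinning can discard all but a $K^{-1/2}$ fraction and still retain one pair. This gives the non-adaptive rate. Thinning by clusters keeps the two members of a pair together, so a $1/K$ fraction suffices, provided the groups are well spread.

The spread comes from a property of chains: their squared Euclidean increments are superadditive. A ball of radius $R$ therefore meets only about $(R/w)^2$ groups of width $w$. This growth exactly offsets the cost $R^{-2}$ of locating an item to accuracy $R$.

### 3.2 Converse results and the role of the design

**Adaptive and non-adaptive designs.** Theorem 1 is tight, up to logarithmic factors, at both extremes of $r$.

**Theorem 3.** *There are constants $d_0,\epsilon_0,c>0$ such that the following hold for $d\ge d_0$ and $\epsilon\le\epsilon_0$.*

*(a) Every valid adaptive test needs at least $c/\epsilon^2$ comparisons.*

*(b) Every valid non-adaptive test needs at least $c\,\epsilon^{-2}\min\{\sqrt d,1/\epsilon\}$ comparisons.*

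For part (b), we hide many $2\times2$ blocks in an SST matrix. Each row of a block has the same law under both hypotheses, and so does each column. A test learns nothing from a block unless it samples two diagonally opposite entries, which a design fixed in advance rarely does.

**Round-robin design.** Define $\rho(d,k)=\min\{1/(d\sqrt k),\,1/k\}$.

**Theorem 4.** *Let $d\ge d_0$, and suppose each pair is compared $k$ times.*

*(a) If $k\ge2$ and $\epsilon^2\ge C\rho(d,k)\log d$, a valid test exists.*

*(b) If $\epsilon^2\le c\,\rho(d,k)/\log^4d$, no valid test exists.*

*(c) If $k=1$ and $\epsilon\le c$, no valid test exists.*

Up to logarithms, the squared radius for $k\ge2$ exceeds the two-sample rate $1/(kd)$ by the factor $\min\{\sqrt k,d\}$. The test in part (a) uses exhaustive search.

## 4 Testing permutation-based models of crowdsourcing

Let $M\in[0,1]^{d\times d'}$ hold the success probabilities of $d$ workers on $d'$ types of task. A query $(i,j)$ returns an independent $\mathrm{Bernoulli}(M_{ij})$ variable. Norms are again normalized by the number of entries.

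The matrix is *isotonic* if its rows form a chain. It is *bi-isotonic* if its columns form a chain as well. See Saad et al. (2023) and Graf et al. (2024) for inference under these models.

**Corollary 5.** *For either model, $O(L^{25}/\epsilon^2)$ adaptive queries distinguish its members from matrices at distance at least $\epsilon$ from it, with probability at least $2/3$.*

## 5 Proofs

### 5.1 The structure of matrices far from SST

We first reduce distance from SST to distance from chains.

**Lemma 6.** *Let $B$ and $B'$ have entries in $[0,1]$. Suppose the rows of $B$ form a chain and the columns of $B'$ form a chain. Then some bi-isotonic matrix is within $\|M-B\|+2\|M-B'\|$ of $M$. If $M$ is a comparison matrix, then $\operatorname{dist}(M)\le3\|M-B\|$.*

*Proof.* Order the columns so that each row of $B'$ is nondecreasing. Let $\mathsf S$ sort each row of a matrix into nondecreasing order. Sorting preserves entrywise inequalities and does not increase Euclidean distances. Thus $\mathsf SB$ is bi-isotonic and $\|\mathsf SB-B'\|\le\|B-B'\|$. The first claim follows by the triangle inequality.

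For the second claim, relabel the items so that $B_1\ge\dots\ge B_d$, and take $B'=\mathbf 1\mathbf 1^\top-B^\top$. Its rows are nondecreasing, and $\|M-B'\|=\|M-B\|$. The matrices $\mathsf SB$ and $\mathbf 1\mathbf 1^\top-(\mathsf SB)^\top$ both have nonincreasing columns, and both are within $3\|M-B\|$ of $M$. Their average is SST. ∎

The next lemma is the main structural step. By Lemma 6, its hypothesis holds whenever $\operatorname{dist}(M)\ge\epsilon$.

**Lemma 7.** *Suppose $\|M-B\|\ge\epsilon/3$ for every $B$ whose entries lie in $[0,1]$ and whose rows form a chain. Then there are a triple $(\theta,w,K)$ considered by Algorithm 1, disjoint sets $C_1,\dots,C_K\subseteq[d]$, and sets of pairs $G_v\subseteq C_v\times C_v$, with the following properties.*

*(i) Every $(i,j)\in G_v$ satisfies $\kappa(M_i,M_j)\ge\theta$ and $\|M_i-M_j\|\le10Lw$.*

*(ii) For every $v$, $\ \dfrac{|G_v|}{d\,|C_v|}\ge\dfrac{\epsilon^2}{L^5K\theta^2}$.*

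*(iii) If $i$ occurs in a pair of $G_v$ and $i'$ occurs in a pair of $G_{v'}$, with $v\ne v'$, then*
$$\|M_i-M_{i'}\|\ge w\big(\sqrt{|v-v'|-1}-8L\big).$$

*Proof.* **Step 1: a random partition.** A *cell* is a nonempty set $C\subseteq[d]$ together with vectors $l\le u$. Its *width* is $\|u-l\|$. For $i\in C$, the *clipped row* $f_i$ is the entrywise projection of $M_i$ onto $[l,u]$. At depth zero there is one cell, $([d],\mathbf 0,\mathbf 1)$.

Within a cell, say that $i$ is *above* $j$ if $\alpha(f_i,f_j)>\alpha(f_j,f_i)$, with ties broken by index. This defines a tournament. To split the cell, choose a uniform pivot $p\in C$, and let $C^-$ and $C^+$ be the items below and above it. The children are the nonempty cells among
$$(C^-,l,f_p),\qquad(\{p\},f_p,f_p),\qquad(C^+,f_p,u).$$
We split all cells repeatedly, down to depth $L$.

At each depth, the cells can be listed so that $l_1\le u_1\le l_2\le u_2\le\cdots$. For nonnegative vectors,
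$$\Big\|\sum_v g_v\Big\|^2\ge\sum_v\|g_v\|^2. \tag{2}$$
In particular, the squared widths at each depth sum to at most one.

Let $f_i^t$ be the clipped row at depth $t$. A split with pivot $p$ replaces $f_i^t$ by $\min\{f_i^t,f_p^t\}$ if $i$ is below $p$, and by $\max\{f_i^t,f_p^t\}$ otherwise. In either case,
$$\|f_i^{t+1}-f_i^t\|=\kappa(f_i^t,f_p^t).$$
Define $e_i^t=\sum_{s<t}\|f_i^{s+1}-f_i^s\|$, so that $\|M_i-f_i^t\|\le e_i^t$.

**Step 2: the rows must move.** In a tournament on $m$ vertices, each triple has at most one vertex above the other two. The squared out-degrees therefore sum to at most $2\binom m3+\binom m2\le m^3/3$, and the same holds for in-degrees. Hence
$$\mathbb E\big(|C^-|^2+|C^+|^2\big)\le\tfrac23|C|^2.$$
Let $\Psi$ be the sum of $(|C|/d)^2$ over the cells of positive width at depth $L$. Pivot cells and their descendants have width zero, so $\mathbb E\Psi\le(2/3)^L$.

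Let $B_i$ be the lower vector of the depth-$L$ cell containing $i$. These rows form a chain. Every cell of positive width has $|C|/d\le\sqrt\Psi$, and the squared widths sum to at most one. Thus
$$\frac{\epsilon^2}9\le\|M-B\|^2\le\frac2d\sum_i(e_i^L)^2+2\sqrt\Psi .$$
For large $C_0$, this gives $\mathbb E\,\frac1d\sum_i(e_i^L)^2\ge\epsilon^2/36$.

Let $\nu_t$ be the probability measure that gives mass $1/(d|C|)$ to each ordered pair within a depth-$t$ cell $C$. Both its marginals are uniform. Write $\kappa_t(i,j)=\kappa(f_i^t,f_j^t)$ and
$$Q=\sum_{t<L}\mathbb E\int\kappa_t^2\,d\nu_t .$$
Since pivots are uniform, the Cauchy–Schwarz inequality yields
$$\frac{\epsilon^2}{36}\le\mathbb E\,\frac1d\sum_i(e_i^L)^2\le LQ. \tag{3}$$

**Step 3: selecting one scale.** Call a pair *fresh* at depth $t$ if $\max\{e_i^t,e_j^t\}\le2L\kappa_t(i,j)$. Every other pair satisfies
$$\kappa_t(i,j)^2\le\frac{(e_i^t)^2+(e_j^t)^2}{4L^2}.$$
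By (3) and $e_i^t\le e_i^L$, these other pairs contribute at most $L\cdot2LQ/(4L^2)=Q/2$ to $Q$. We may therefore fix a depth $t$ and a realization for which
$$\int_{\text{fresh}}\kappa_t^2\,d\nu_t\ge\frac Q{2L}\ge\frac{\epsilon^2}{72L^2}.$$

Pairs with $\kappa_t<2\epsilon/L^2$ contribute at most $4\epsilon^2/L^4$, which is at most half of the right side. Classify the remaining fresh pairs by the dyadic $\theta$ with $\kappa_t\in[\theta,2\theta)$ and the dyadic $w$ with cell width in $[w,2w)$.

A crossing of clipped rows is at most the width of their cell, so $\epsilon/L^2\le\theta\le w\le1$. For large $C_0$, each parameter takes at most $L/100$ values. Hence some class $G$ has
$$\nu_t(G)\ge\frac{\epsilon^2}{L^4\theta^2}.$$

At most $\min\{d,w^{-2}\}$ cells contain a pair of $G$. Let $m_1\ge m_2\ge\cdots$ be the $\nu_t$-masses of $G$ in these cells. Then
$$\nu_t(G)\le\sum_{K=1,2,4,\dots}Km_K,$$
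and this sum has at most $L$ nonzero terms. Choose $K$ with $Km_K\ge\nu_t(G)/L$. Keep the $K$ heaviest cells, list them in chain order, and let $G_v$ be the part of $G$ in cell $v$. This gives (ii).

**Step 4: geometry.** Clipping to a common interval is monotone and 1-Lipschitz, so $\kappa(M_i,M_j)\ge\kappa_t(i,j)\ge\theta$ on $G$. Freshness gives $\|M_i-f_i^t\|\le4Lw$ for each item occurring in $G$. Hence $\|M_i-M_j\|\le2w+8Lw$ on $G$, which proves (i).

For $v<v'$, we have entrywise
$$f_{i'}^t-f_i^t\ge\sum_{v<v''<v'}(u_{v''}-l_{v''})\ge0 .$$
By (2), $\|f_{i'}^t-f_i^t\|\ge w\sqrt{v'-v-1}$. The triangle inequality proves (iii). ∎

### 5.2 Construction of the probe

**Lemma 8.** *Let $\epsilon/(3L^2)\le\delta\le1$. For any list of items, one round with at most $CL^4/\delta^2$ comparisons per item gives estimates such that, for each ordered pair in the list,*
$$\mathbb P\big(|\hat\alpha(i,j)-\alpha(M_i,M_j)|>\delta\big)\le e^{-L}.$$

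*Proof.* Let $T=\lceil\log_2(16/\delta)\rceil\le L$ and $h_\ell=2^{-\ell}$. All items in the list face the same random opponents, so the same data serve every pair. Fix a pair $(i,j)$ and write $\alpha=\alpha(M_i,M_j)$.

For an opponent $o$ and a level $\ell\ge1$, compare each item with $o$ exactly $C_1T4^\ell$ times, where $C_1$ is a large integer. Let $\bar Y_i$ and $\bar Y_j$ be the win frequencies, and set
$$Z_\ell=(\bar Y_i-\bar Y_j-h_\ell)_+,\qquad Z_0=0 .$$
Write $\Delta=(M_{io}-M_{jo})_+$. By Hoeffding's inequality, with probability at least $1-2e^{-C_1T}$,
$$(\Delta-2h_\ell)_+\le Z_\ell\le\Delta. \tag{4}$$

For each $\ell=1,\dots,T$, draw $m_\ell=\lceil2^{13}Th_\ell^2/\delta^2\rceil$ independent uniform opponents. Average $Z_\ell^2-Z_{\ell-1}^2$ over them, using fresh comparisons throughout. Let $U$ be the sum of these $T$ averages. Computing $U$ costs $O(T^3/\delta^2)$ comparisons per item.

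Define $\tilde U$ in the same way, with each $Z_\ell$ replaced by its projection $\tilde Z_\ell$ onto the interval in (4). For large $C_1$, a union bound gives $\mathbb P(U\ne\tilde U)\le1/32$.

The expectations telescope, and $\mathbb E\Delta^2=\alpha^2$ for a uniform opponent. Therefore
$$|\mathbb E\tilde U-\alpha^2|=\mathbb E(\Delta^2-\tilde Z_T^2)\le4h_T\,\mathbb E\Delta\le\alpha\delta/4 .$$
Also $|\tilde Z_\ell^2-\tilde Z_{\ell-1}^2|\le8h_\ell\Delta$, so
$$\operatorname{Var}\tilde U\le\sum_{\ell=1}^T\frac{64h_\ell^2\alpha^2}{m_\ell}\le\frac{\alpha^2\delta^2}{128}.$$
By Chebyshev's inequality, $|U-\alpha^2|\le\alpha\delta$ with probability at least $15/16$. This includes the case $\alpha=0$, where $\tilde U=0$. On this event, $|\sqrt{U_+}-\alpha|\le\delta$. We take $\hat\alpha(i,j)$ to be the median of $CL$ independent copies of $\sqrt{U_+}$. ∎

### 5.3 Proof of Theorem 1

There are at most $L^{13}$ runs. In a given run, let $S\sim\mathrm{Poisson}(n)$ be the initial pool size and let $q=x^{-2(r-1)}$. We will use
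$$n\le L^5/\epsilon^2,\qquad x\le L^2\Lambda,\qquad nq=L^5x\theta^2/\epsilon^2,\qquad w\le\delta_t\le1 .$$
Whatever the clusters are, each member survives each thinning with probability exactly $x^{-2}$. Conditionally on the initial pool, each member therefore reaches step (3) with probability $q$.

**Number of comparisons.** The expected cost of round $t<r$ is at most
$$nx^{-2(t-1)}\cdot\frac{CL^4}{\delta_t^2}=\frac{CL^4nq}{w^2}\le\frac{CL^9x}{\epsilon^2}.$$
The last round has expected cost at most $CL^4nq/\theta^2$, which obeys the same bound. Summing over rounds and runs gives $CL^{25}\Lambda/\epsilon^2$.

We set the budget to 100 times this bound, so it is exceeded with probability at most $0.01$. The computation is polynomial in the budget. From now on we analyze the algorithm without the budget.

**Accuracy of the probes.** By Lemma 8, the probability that any estimate in any run misses its stated accuracy is at most $CL^{24}\epsilon^{-4}e^{-L}\le0.01$. At this cost in probability, we may analyze a process in which each inaccurate estimate is replaced by its true value. In this process the runs are still independent, and in round $t$,
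$$\big|\hat D(i,j)-\|M_i-M_j\|\big|\le2\delta_t .$$

**Bounding the Type I error.** Let $A$ be a nearest SST matrix. An alarm requires a surviving pair with crossing at least $\theta/3$. By (1), some survivor then has $\|M_i-A_i\|\ge\theta/6$.

The fraction of such items is at most $36\operatorname{dist}(M)^2/\theta^2$. Since $nq\le L^7\Lambda\theta^2/\epsilon^2$, the expected number of such survivors over all runs is at most
$$36L^{20}\Lambda\operatorname{dist}(M)^2/\epsilon^2\le36/L^2\le0.01 .$$
This proves (a).

**Bounding the Type II error.** Consider one run with the triple supplied by Lemma 7. We show that it raises an alarm with probability at least $c/L^9$.

*Initial pairs.* Say that $v$ is *hit* if two members of the initial pool form a pair in $G_v$. These events are independent, because the sets $C_v$ are disjoint and the pool is Poisson.

Let $\lambda=n|C_v|/d$ and $p=|G_v|/|C_v|^2$. Property (ii) gives $\lambda p\ge1/x$. There are two cases.

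- If $\lambda\le8$, the hitting probability is at least $p\lambda^2e^{-\lambda}/2\ge c/x^2$.
- If $\lambda>8$, then with probability at least $1/2$ the pool has at least $\lambda/2$ members in $C_v$. They form at least $\lambda/6$ independent pairs. The hitting probability is thus at least $(1-e^{-\lambda p/6})/2\ge c/x^2$.

Using auxiliary coins, we can therefore *mark* hit indices so that each $v$ is marked independently with probability exactly $p_*=c_1/x^2$, for a universal constant $c_1$. For each marked $v$, fix a pair $(i_v,j_v)\in G_v$ of pool members. Let $Y$ count the marked pairs that reach step (3). If $Y>0$, the run raises an alarm. Note that $Kp_*q=c_1$.

*First moment.* Suppose $S\le e^{L/2}$ and both members of a marked pair are present in round $t$. By (i), every possible center $z$ satisfies
$$|\hat D(z,i_v)-\hat D(z,j_v)|\le10Lw+4\delta_t\le14L\delta_t .$$

Ignore the truncation of $\xi$ for the moment, and consider the first cluster that captures either member. By memorylessness, it misses the other member with probability at most $14L\delta_t/(L^3\delta_t)=14/L^2$. Truncation changes the clustering with probability at most $Se^{-L}\le1/L^2$.

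The pair therefore survives all rounds with probability at least $q(1-15/L^2)^L\ge q/2$. Moreover, $\mathbb P(S>e^{L/2})\le ne^{-L/2}\le p_*/2$, because $p_*\ge c_1\epsilon^2/L^4$. We conclude that
$$\mathbb EY\ge Kp_*q/4=c_1/4 .$$

*Second moment.* A cluster in round $t$ has diameter at most $3L^4\delta_t$. By (iii), it can contain both $i_v$ and $i_{v'}$ only if
$$|v-v'|\le b_t:=16L^8x^{2(r-t)} .$$
Define $b_0$ by the same formula, so that $b_0\ge K$.

For $v\ne v'$, let $s$ be the largest index in $\{0,\dots,r-1\}$ with $|v-v'|\le b_s$. In every round after $s$, the members $i_v$ and $i_{v'}$ lie in different clusters if both are present. Given the initial pool and the marks, they both survive with probability at most $qx^{-2(r-1-s)}$. Hence
$$\mathbb EY^2\le Kp_*q\Big(1+p_*\sum_{s=0}^{r-1}2b_s\,x^{-2(r-1-s)}\Big)=c_1(1+32c_1rL^8)\le CL^9 .$$

It follows that $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c/L^9$. All $L^{10}$ runs with this triple fail with probability at most $e^{-cL}\le0.01$. This proves (b). ∎

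### 5.4 Proofs of Corollaries 2 and 5

The first claim of Corollary 2 is Theorem 1 with $\Lambda\le2$. For the second, run this test at every dyadic separation in $[\epsilon,1/2]$, taking the majority of $O(L)$ repetitions at each. Let $\hat\Delta$ be the largest separation at which the majority rejects, or zero if there is none.

With probability at least $2/3$, all decisions agree with Theorem 1(a) and (b). Part (a) then gives the lower bound on $\operatorname{dist}(M)$. Part (b), together with $\operatorname{dist}(M)\le1/2$, gives the upper bound. The costs form a geometric sum. ∎

For Corollary 5, note that Lemmas 7 and 8 and Section 5.3 use only the rows of $M$ and queries in uniformly random columns. For a rectangular matrix, the algorithm therefore accepts with probability $0.9$ if the rows form a chain. It rejects with probability $0.9$ if $M$ is at least $\epsilon/3$ from every such matrix. This settles the isotonic model.

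For the bi-isotonic model, run the algorithm on $M$ and on $M^\top$, and reject if either run rejects. By Lemma 6, under the alternative one of these matrices satisfies the hypothesis of Lemma 7. ∎

### 5.5 Proofs of converse results

#### 5.5.1 Preliminaries

We use the squared Hellinger distance $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products and satisfies $\mathrm{TV}^2\le H^2\le\chi^2$.

Suppose that one prior is supported on $H_0$, another gives $H_1$ probability at least $0.99$, and the resulting laws of the data are within total variation $0.1$. Then no valid test exists.

**A family of matrices.** Let $2\le J\le K\le d/4$ and $0<h\le1/(32J)$. Set $m=\lfloor d/(4K)\rfloor\ge d/(8K)$. Assign the items to types as follows:

- $m$ items to each *strong* type $(a,s)\in[K]\times\{-1,+1\}$;
- $m$ items to each *weak* type $b\in[2K]$;
- all remaining items to the weak type $b=0$.

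Two strong items, or two weak items, beat each other with probability $1/2$. Type $(a,s)$ beats type $b$ with probability
$$\frac12+4h\min\{(b-a)_+,J+1\}+h\,z_{a,s,b}. \tag{5}$$
Call the entry $(a,s,b)$ *free* if $1\le b-a\le J$. We allow $z_{a,s,b}\in[-2,2]$ on free entries, and set it to zero elsewhere. All values in (5) lie in $[1/2,3/4]$. Write $D_{a,b}=z_{a,+1,b}-z_{a,-1,b}$.

**Lemma 9.** *There is a universal constant $K_0$ such that the following hold.*

*(a) If, for each $a$, the numbers $D_{a,b}$ are all nonnegative or all nonpositive, then $M$ is SST.*

*(b) Let $K\ge K_0$. Suppose the $KJ$ free differences are i.i.d., with $\mathbb P(D\ge\tau)\ge1/4$ and $\mathbb P(D\le-\tau)\ge1/4$. Then $\operatorname{dist}(M)^2\ge c\tau^2h^2J/K$ with probability at least $0.99$.*

*Proof.* (a) A unit step in $a$ or $b$ that involves a free entry changes the middle term of (5) by $4h$. It changes the last term by at most $4h$. Hence (5) is nonincreasing in $a$, whatever the signs $s$, and nondecreasing in $b$. The two strong types with the same $a$ are comparable by assumption. Finally, strong rows are at least $1/2$ entrywise, and weak rows are at most $1/2$. So the rows form a chain.

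(b) For each $a$, group the free indices $b$ into $\lfloor J/2\rfloor$ disjoint ordered pairs. Let $N_a$ count the pairs whose first difference is at least $\tau$ and whose second is at most $-\tau$. Rows of types $(a,+1)$ and $(a,-1)$ have squared crossing at least $(m/d)h^2\tau^2N_a$. Matching the items of these two types and applying (1) gives
$$\operatorname{dist}(M)^2\ge\frac{m^2h^2\tau^2}{2d^2}\sum_aN_a .$$
The sum is binomial, with $K\lfloor J/2\rfloor$ trials and success probability at least $1/16$. For large $K_0$, it is at least $KJ/96$ with probability $0.99$. ∎

**Lemma 10.** *Let $P$ and $Q$ be mixtures of products of $n$ Bernoulli variables. Suppose that, under both mixtures, the mean $p_t$ lies in a fixed subinterval of $[1/4,3/4]$ of length at most $4h$. Let $\mathcal F$ contain every $S\subseteq[n]$ that has a subset $S'$ with $\mathbb E_P\prod_{t\in S'}p_t\ne\mathbb E_Q\prod_{t\in S'}p_t$. Then*
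$$H^2(P,Q)\le4e^{128nh^2}\sum_{S\in\mathcal F}(128h^2)^{|S|}.$$

*Proof.* Let $\bar p_t=\mathbb E_Pp_t$, and let $R$ be the product law with these means. Taylor's theorem gives $\mathbb E_P\log p_t\ge\log\bar p_t-128h^2$, and likewise for $1-p_t$. By Jensen's inequality, $P\ge e^{-128nh^2}R$ pointwise.

Set $u_t=(p_t-\bar p_t)/\sqrt{\bar p_t(1-\bar p_t)}$, so that $u_t^2\le128h^2$. Expanding in the orthonormal product basis of $R$ gives
$$\sum\frac{(P-Q)^2}R=\sum_{S\subseteq[n]}\Big(\mathbb E_P\prod_{t\in S}u_t-\mathbb E_Q\prod_{t\in S}u_t\Big)^2 .$$
The terms outside $\mathcal F$ vanish, and each remaining term is at most $4(128h^2)^{|S|}$. The claim follows from $H^2\le\sum(P-Q)^2/P$. ∎

#### 5.5.2 Proof of Theorem 3

Take $J=2$. For each $a$, draw independent uniform signs $\sigma_a,V_{a,a+1},V_{a,a+2}$. On the free entries, set
$$\text{null: }\ z_{a,s,b}=s\sigma_a+V_{a,b},\qquad\qquad\text{alternative: }\ z_{a,s,b}=\sigma_a+sV_{a,b}.$$
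Under the null, $D_{a,b}=2\sigma_a$, so $M$ is SST. Under the alternative, $D_{a,b}=2V_{a,b}$. Set $h=C_2\epsilon\sqrt K$ for a large constant $C_2$. By Lemma 9, $\operatorname{dist}(M)\ge\epsilon$ with probability $0.99$ under the alternative, provided that $K_0\le K\le d/4$ and $h\le1/64$.

**Part (a).** Take $K=K_0$, and compare the SST matrix with $z=0$ to one fixed matrix in $H_1$ from this family. Their entries lie in $[1/4,3/4]$ and differ by $O(\epsilon)$. By the chain rule, the Kullback–Leibler divergence after $N$ adaptive comparisons is $O(N\epsilon^2)$. Pinsker's inequality gives the claim.

**Part (b).** Take $K=\lfloor\min\{d/4,(64C_2\epsilon)^{-2}\}\rfloor$. Condition on the randomness of the test, so that its list of $N$ comparisons is fixed. Assign the items to types uniformly at random, and reveal the assignment to the test along with the outcomes.

Given the assignment, the $K$ blocks of four free entries are independent. All other outcomes have the same law under both priors.

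Within a block, the pair of values in a fixed row $s$ has the same law under both priors, by symmetry of the signs. The pair in a fixed column $b$ is $(\sigma+V,V-\sigma)$ under the null and $(\sigma+V,\sigma-V)$ under the alternative, and these also agree in law. Thus any set of entries that contains neither diagonal of the block has the same joint law under both priors.

Let $\lambda_e$ be $h^2$ times the number of comparisons that fall on entry $e$. We claim that the outcomes in one block satisfy
$$H^2\le C\sum_{\text{diagonals }\{e,e'\}}\lambda_e\lambda_{e'}. \tag{6}$$

Call $e$ *heavy* if $\lambda_e>1$, and *light* otherwise. If both entries of a diagonal are heavy, (6) is trivial. Otherwise, reveal the values of $z$ on the heavy entries. These values have the same law under both priors, and given them the heavy outcomes carry no further information.

Now apply Lemma 10 conditionally to the light outcomes, for which $nh^2\le4$. We may take $\mathcal F$ to consist of the sets that include a comparison from every light entry of some diagonal. For a given diagonal, these sets contribute at most
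$$e^{512}\prod_{e\text{ light, in the diagonal}}128\lambda_e$$
to the sum. Since heavy entries have $\lambda_e>1$, this proves (6).

Two comparisons can fall on the two entries of a diagonal only if they involve four distinct items. For a given block and diagonal, this has probability at most
$$\frac{4m^4}{d(d-1)(d-2)(d-3)}\le\frac C{K^4}.$$
Summing (6) over blocks and averaging over the assignment yields
$$H^2\le\frac{CN^2h^4}{K^3}\le\frac{CN^2\epsilon^4}K .$$
A valid test therefore needs $N\ge c\sqrt K/\epsilon^2$. ∎

#### 5.5.3 Proof of Theorem 4(b) and (c)

**Part (b).** Let $g=\lceil C\log d\rceil$. We first construct two laws with the same first $g$ moments.

Set $y_j=\cos(j\pi/g)$ for $0\le j\le g$, and $y_*=1+g^{-2}$. Let $\omega_j$ be the Lagrange weights, so that $f(y_*)=\sum_j\omega_jf(y_j)$ for every polynomial $f$ of degree at most $g$. The weights sum to one and have signs $(-1)^j$. Applying the identity to the Chebyshev polynomial $T_g$ gives
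$$\sum_j|\omega_j|=T_g(y_*)\le\cosh\sqrt2<3 .$$
Hence the measures $\sum_{j\text{ even}}\omega_j\delta_{y_j}$ and $\delta_{y_*}+\sum_{j\text{ odd}}|\omega_j|\delta_{y_j}$ have the same first $g$ moments and the same mass, which is at most two.

Normalize both measures, mix each equally with $\delta_0$, and apply the map $y\mapsto1-y$. We obtain laws $\pi_0$ on $[0,2]$ and $\pi_1$ on $[-1,2]$ with the same first $g$ moments. They satisfy $\pi_1(\{-g^{-2}\})\ge1/4$ and $\pi_1(\{1\})\ge1/2$.

In (5), take $K=\lfloor d/4\rfloor$, so that $m=1$. Take $h=c_2/\sqrt k$ for a small constant $c_2$, and $J=\min\{K,\lfloor1/(32h)\rfloor\}$. Set $z_{a,-1,b}=0$. Draw the free values $z_{a,+1,b}$ independently from $\pi_0$ under the null and from $\pi_1$ under the alternative.

By Lemma 9, the null matrices are SST. With probability $0.99$, the alternative satisfies
$$\operatorname{dist}(M)^2\ge\frac{ch^2J}{Kg^4}\ge\frac{c\,\rho(d,k)}{\log^4d}.$$
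For one free entry, Lemma 10 gives
$$H^2\le C\sum_{s>g}(128kh^2)^s\le C2^{-g}.$$
There are at most $d^2$ independent free entries, so the total is at most $0.01$. This proves (b).

**Part (c).** We use the construction of Rastogi et al. (2020, Proposition 4). With one comparison per pair, the matrix with all entries $1/2$ produces the same law of the data as a uniformly random matrix with off-diagonal entries in $\{0,1\}$.

For two rows $i,j$ of the random matrix, the columns other than $i$ and $j$ are independent. Each shows the patterns $(1,0)$ and $(0,1)$ with probability $1/4$ each. By Hoeffding's inequality and a union bound, all pairs of rows have squared crossing at least $1/8$ with probability $0.99$, once $d\ge d_0$. By (1), $\operatorname{dist}(M)\ge c$ on this event. ∎

### 5.6 Proof of Theorem 4(a)

Let $\bar Y$ be the matrix of win frequencies, with diagonal $1/2$, and let $W=\bar Y-M$. Then $\mathbb E\|W\|^2\le1/(4k)$. Rejecting when $\operatorname{dist}(\bar Y)\ge\epsilon/2$ is therefore valid if $\epsilon^2\ge C/k$. This settles the case $k>d^2$.

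Suppose $2\le k\le d^2$, and set $\eta^2=\log d/(d\sqrt k)$. Gao and Wellner (2007, Theorem 1.1) show that the coordinatewise monotone functions from $[0,1]^2$ to $[0,1]$ have an $\eta$-cover in $L_2$ of log-cardinality at most $C\eta^{-2}\log^2(2/\eta)$. For a fixed ordering, an SST matrix is such a step function. Hence the SST class has an $\eta$-net $\mathcal A$, consisting of SST matrices, with
$$\log|\mathcal A|\le d\log d+C\eta^{-2}\log^2d .$$

For $A\in\mathcal A$, define
$$T_A=\|\bar Y-A\|^2-\frac1{d^2}\sum_{i\ne j}\frac{\bar Y_{ij}(1-\bar Y_{ij})}{k-1}.$$
The test rejects if $\min_AT_A\ge\epsilon^2/4$.

We have $T_A=\|M-A\|^2+2\langle W,M-A\rangle+\zeta$, where the inner product is normalized like the norm and $\zeta$ does not depend on $A$. For a pair with outcomes $X_1,\dots,X_k$ and mean $p$, the corresponding summand of $d^2\zeta$ is
$$\frac1{k(k-1)}\sum_{s\ne t}(X_s-p)(X_t-p).$$
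It has mean zero and variance at most $1/(4k^2)$. By Chebyshev's inequality, $|\zeta|\le10/(dk)\le C\eta^2$ with probability $0.99$.

By Hoeffding's inequality and a union bound, with probability $0.99$ every $A\in\mathcal A$ satisfies
$$|\langle W,M-A\rangle|\le\|M-A\|\sqrt{\frac{\log(200|\mathcal A|)}{d^2k}}\le C\eta\,\|M-A\| .$$
On these two events, $\min_AT_A\le C\eta^2$ under $H_0$. Under $H_1$, $\min_AT_A\ge\epsilon^2/2$ once $\epsilon$ is a sufficiently large multiple of $\eta$. The test is then valid. ∎

## 6 Discussion and open problems

With adaptive comparisons, checking SST costs about as much as estimating one win probability, however many items there are. Our guarantee concerns average squared error. It does not rule out violations confined to a few items, and no test with cost independent of $d$ can do so.

Several questions remain open:

- The logarithmic factors in Theorem 1 are large. A practical version of the test will need a sharper analysis.
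- We do not know whether the exponent $2+1/r$ is optimal for fixed $r\ge2$.
- Corollary 2 approximates the distance to SST within a polylogarithmic factor. A constant factor at the same cost may or may not be possible.
- The round-robin test takes exponential time, and we have not determined the best radius attainable efficiently in that design.
- Weak and moderate stochastic transitivity do not make the rows a chain, so their adaptive sample complexity requires different arguments.
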